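\documentclass[twocolumn]{article}
\usepackage[width=17cm,height=22cm]{geometry}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\sq}{^{\otimes 2}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{Variance Reduction in Actor Critic Methods from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benhamou (2019) states that the Q and Advantage Actor Critic methods are $L^2$ optimal control variate estimators, and that they have lower variance than REINFORCE and Temporal Difference Actor Critic respectively. We derive both conclusions from one observation: once the state and the action are fixed, subtracting a function of them does not change a variance. The proof uses neither the projection theorem nor a comparison of $\sigma$-algebras, and it gives the exact covariance gap and the cases of equality. The underlying identity is classical; what we contribute is the reduction to it. The theorem concerns one time step of the gradient. We show that this restriction is necessary, since both conclusions are false for sums along a single episode.
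\end{abstract}

\medskip

\noindent\textbf{keywords}: Actor critic, Control variate, Conditional variance, Policy gradient.

\section{Introduction}
Actor Critic (AC) methods are a standard tool in deep reinforcement learning \citep{Mnih2016}. They start from the REINFORCE gradient estimator \citep{Williams1992,Sutton1999} and replace its sampled return by the action value (Q-AC), the advantage (A-AC) or the temporal difference (TD-AC). To explain why this helps, \citet{Benhamou2019} gives a theorem in three parts:
\begin{enumerate}
\item[(i)] the three AC estimators are unbiased control variate modifications of REINFORCE;
\item[(ii)] Q-AC and A-AC are optimal in $L^2$ among functions of the current state and action;
\item[(iii)] Q-AC has no more variance than REINFORCE, and A-AC has no more variance than TD-AC.
\end{enumerate}
These are Propositions 4.2 to 4.4 of that paper, with (ii) phrased as in its abstract. The argument there goes through the optimal control variate coefficient, an orthogonality relation, Pythagoras' theorem and an inclusion between two $\sigma$-algebras.

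We give a shorter route. Part (i) is the usual computation of conditional means. We then show, in one line, that a sampled estimator and its AC counterpart have the same squared error against every function $h$ of the state and action, up to an additive constant that does not depend on $h$. Minimizing over $h$ gives (ii), and taking $h$ equal to the common mean gives (iii).

One point of interpretation matters. \citet{Benhamou2019} writes the estimators as sums over time, but compares them through the quantities of a single step. We prove (i) for steps and for sums, and (ii) and (iii) for every step. For sums along a single episode, (ii) and (iii) are false, as Proposition \ref{prop:sum} shows.

\section{Related Work}
The reading of baselines and critics as control variates is developed by \citet{Greensmith2004}. \citet{Weber2019} treat baselines and critics in general computation graphs. The facts behind (i) are standard; see \citet{Williams1992} for baselines and \citet{Bhatnagar2009} for the temporal difference. \citet{Allen2017} already remark that the temporal difference is noisier than the advantage it samples.

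The closest short arguments in reinforcement learning are those of \citet{Tucker2018} and \citet{Cheng2019}. They apply the law of total variance twice, to the state and then to the action, and obtain three terms. From these they read off the best control variate of the form score times scalar function, with a correction for its mean. We condition once, need no correction term, and allow every vector valued function of the state and action. \citet{Pan2026} prove an exact covariance gap in the same spirit for a different family of estimators, which also uses later advantages.

In general probability, (ii) corresponds to the best predictor property of conditional expectation, and (iii) to the inequality of \citet{Rao1945} and \citet{Blackwell1947}. \citet{Glynn2002} relate conditioning to control variates. We assume none of these results. Our identity \eqref{eq:main} is the bias and variance decomposition familiar from regression \citep{Geman1992}, and we prove it directly. For (iii) taken alone, our argument amounts to the textbook proof of the Rao--Blackwell inequality, and we do not claim to shorten that proof. The saving concerns the theorem as a whole: optimality, uniqueness and both comparisons come from the same line.

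Finally, it is known in simulation that conditioning each term of a sum on different information need not reduce variance \citep{Bratley1987,Glasserman1993}. \citet{Liu2020} give two-step counterexamples for importance sampling. \citet{Zhao2026} give one in which the exact action value is not the best control variate for a summed gradient. Our example is an instance of the same phenomenon, built to reverse both comparisons in (iii) at once.

\section{Background}
Consider a Markov decision process with horizon $T$, discount factor $\gamma\in[0,1]$, and arbitrary state and action spaces. Time is included in the state. The action $a_t$ is drawn from a positive density $\pi_\theta(\cdot\mid s_t)$ with respect to a fixed measure $da$, where $\theta\in\R^n$. The law of $(r_{t+1},s_{t+1})$ given the past depends only on $(s_t,a_t)$. Define
\begin{align*}
g_t&=\nabla_\theta\log\pi_\theta(a_t\mid s_t),\\
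R_t&=\textstyle\sum_{k=t+1}^{T}\gamma^{k-t-1}r_k,\\
V_t&=\E[R_t\mid s_t],\qquad Q_t=\E[R_t\mid s_t,a_t],\\
A_t&=Q_t-V_t,\qquad \delta_t=r_{t+1}+\gamma V_{t+1}-V_t,
\end{align*}
with $R_T=V_T=0$. As in \citet{Benhamou2019}, the critics are exact.

We make the usual regularity assumptions. The integral $\int\pi_\theta(a\mid s)\,da$ may be differentiated under the integral sign. The rewards are integrable, and $g_t$, $g_tR_t$, $g_tV_t$ and $g_t\delta_t$ are square integrable. Bounded rewards and a square integrable score are enough for these moment conditions. With bounded rewards and $\gamma<1$, all statements about a single step also hold for $T=\infty$, with the same proofs.

For a vector $x$ we write $x\sq=xx^\top$, so that the trace of $x\sq$ is $|x|^2$. Variances are covariance matrices, and $M\succeq N$ means that $M-N$ is positive semidefinite. Equality and uniqueness of random variables are meant almost surely.

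\section{Variance Reduction}
The contribution of step $t$ to each of the four gradient estimators is as follows.
\begin{center}
\begin{tabular}{cccc}
REINFORCE & Q-AC & TD-AC & A-AC\\
\hline
$g_tR_t$ & $g_tQ_t$ & $g_t\delta_t$ & $g_tA_t$
\end{tabular}
\end{center}
The contributions are added with deterministic weights $w_t$. The gradient of $\E[R_0]$ corresponds to $w_t=\gamma^t$ \citep{Sutton1999}, while \citet{Benhamou2019} uses $w_t=1$. We cover both choices. As in that paper, \emph{unbiased} means having the same mean as REINFORCE.

In Sections \ref{sec:cv} and \ref{sec:opt} we fix $t$ and put $X=(s_t,a_t)$.

\subsection{Control Variate}\label{sec:cv}
A control variate is a random vector of mean zero that is subtracted from an estimator. The first proposition is part (i) of the theorem.

\begin{proposition}\label{prop:mean} Common mean -
We have
\begin{equation}\label{eq:cond}
\E[g_tR_t\mid X]=g_tQ_t,\quad \E[g_t\delta_t\mid X]=g_tA_t,
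\end{equation}
and the four estimators have the same mean $\mu$. Thus each AC estimator is REINFORCE minus a control variate, and the same holds for the weighted sums over $t$.
\end{proposition}
\begin{proof}
See Appendix \ref{proof:mean}.
\end{proof}

\subsection{Conditional variance and optimality}\label{sec:opt}
Equation \eqref{eq:cond} pairs REINFORCE with Q-AC, and TD-AC with A-AC. We treat the two pairs together. The word \emph{optimal} can mean the closest approximation, the estimator of least variance, or the best control variate. The next proposition proves all three, and so contains parts (ii) and (iii).

\begin{proposition}\label{prop:main} Optimality and comparison -
Let $(Z,\bar Z)$ be $(g_tR_t,\,g_tQ_t)$ or $(g_t\delta_t,\,g_tA_t)$. More generally, $Z$ may be any square integrable vector with $\E[Z\mid X]=\bar Z$. Put $D=\E[(Z-\bar Z)\sq]\succeq0$. For every square integrable function $h$ of $X$ with values in $\R^n$,
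\begin{equation}\label{eq:main}
\E[(Z-h)\sq]=\E[(\bar Z-h)\sq]+D.
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] $\bar Z$ is the unique function $h$ of $X$ that minimizes $\E|Z-h|^2$.
\item[(b)] $\Var(Z)=\Var(\bar Z)+D$, and $D=0$ only if $Z=\bar Z$. So $\bar Z$ is the unique estimator of least variance among those with conditional mean $\bar Z$. In particular,
\begin{align*}
\Var(g_tR_t)&\succeq\Var(g_tQ_t),\\
\Var(g_t\delta_t)&\succeq\Var(g_tA_t).
\end{align*}
\item[(c)] Among control variates $c$ that are functions of $X$, the unique minimizer of $\Var(Z-c)$ is $c=\bar Z-\mu$, and the minimum is $D$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{proof:main}.
\end{proof}

The gaps in the two comparisons are therefore exactly
\[
\E[(R_t-Q_t)^2g_t\sq]\quad\text{and}\quad\E[(\delta_t-A_t)^2g_t\sq].
\]
They can vanish: for instance, $\delta_t=A_t$ when rewards and transitions are deterministic. The proposition also applies to REINFORCE with the value baseline, $Z=g_t(R_t-V_t)$, whose conditional mean is $g_tA_t$.

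\begin{remark}\label{rem:general}
The proof uses only square integrability and $\E[Z\mid X]=\bar Z$, whatever $X$ and $Z$ are. For example, if $R_t$ is square integrable, taking $Z=R_t$ and $X=s_t$ shows that $V_t$ is the baseline closest to the return in $L^2$.
\end{remark}

\subsection{Sums over an episode}
Different steps are conditioned on different variables, so Proposition \ref{prop:main} does not control the covariances between steps. These covariances can reverse the ranking.

\begin{proposition}\label{prop:sum} Failure for sums -
Let $\gamma\in(0,1]$, and take $w_t=1$ or $w_t=\gamma^t$. There are a finite decision process with $T=2$ and a policy with one parameter such that
\begin{align*}
\Var\big(\textstyle\sum_t w_tg_tR_t\big)&=\Var\big(\textstyle\sum_t w_tg_t\delta_t\big)=0,\\
\Var\big(\textstyle\sum_t w_tg_tQ_t\big)&=2\gamma^2,\\
\Var\big(\textstyle\sum_t w_tg_tA_t\big)&=\gamma^2.
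\end{align*}
\end{proposition}
\begin{proof}
See Appendix \ref{proof:sum}.
\end{proof}

This refutes the summed form of (iii). It refutes that of (ii) as well: the summed REINFORCE and TD-AC estimators are matched exactly by a constant, but not by the summed Q-AC and A-AC estimators.

\begin{remark}
Proposition \ref{prop:main} does apply to the full gradient under two sampling schemes, by Remark \ref{rem:general}.
\begin{itemize}
\item Draw a time $\tau$ uniformly and independently of the episode, and use $Tw_\tau$ times the contribution of that step. Take $X=(\tau,s_\tau,a_\tau)$.
\item Sum over the whole episode, but compute each $R_t$ or $\delta_t$ from a fresh continuation started at $(s_t,a_t)$. Take $X$ to be the main episode.
\end{itemize}
In both cases, the conditional means of REINFORCE and TD-AC given $X$ are Q-AC and A-AC respectively.
\end{remark}

\section{Towards lower variance AC methods}
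\citet{Benhamou2019} also proposes to improve A-AC by subtracting several control variates together. For completeness we include the formula for the best coefficients. It is classical \citep{Lavenberg1981}, and so is its proof. The case $n=1$ is Proposition 5.2 of \citet{Benhamou2019}.

\begin{proposition}\label{prop:multi} Several control variates -
Let $Z\in\R^n$ and $C\in\R^d$ be square integrable, with $\E[C]=0$ and $\Sigma=\E[C\sq]$ invertible. For every $n\times d$ matrix $\Lambda$, the estimator $Z-\Lambda C$ has the same mean as $Z$. Its variance is least exactly at
\[
\Lambda_*=\E[ZC^\top]\,\Sigma^{-1},
\]
where it equals $\Var(Z)-\Lambda_*\Sigma\Lambda_*^\top$.
\end{proposition}
\begin{proof}
See Appendix \ref{proof:multi}.
\end{proof}

By \eqref{eq:score} below, $g_t$ and $g_tV_t$ have mean zero. Take $Z=g_tA_t$, and let $C$ list linearly independent coordinates of these two vectors. The resulting estimator is unbiased and has no more variance than A-AC. The trace of its variance is strictly smaller unless $\E[ZC^\top]=0$. This is consistent with Proposition \ref{prop:main}(b), because subtracting a nonzero function of $X$ changes the conditional mean.

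\section{Conclusion}
Once the conditional means are known, the $L^2$ optimality of Q-AC and A-AC and their advantage in variance are two readings of identity \eqref{eq:main}. That identity only says that a variance is unchanged by a shift. It holds at every step, for vector gradients and with an exact gap. It does not extend to sums along a single episode, where the noise that a critic removes from one step may have been cancelling the noise of another.

\section{Appendix}
The first two subsections form the complete proof of the main theorem.

\subsection{Proof of proposition \ref{prop:mean}}\label{proof:mean}
We have $R_t-V_t-\delta_t=\gamma(R_{t+1}-V_{t+1})$. By the Markov property, this has mean zero given $(X,s_{t+1})$, and hence given $X$. Thus $\E[\delta_t\mid X]=Q_t-V_t=A_t$, while $\E[R_t\mid X]=Q_t$ by definition. Multiplying by $g_t$, which is a function of $X$, gives \eqref{eq:cond}.

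The means therefore agree within each pair. The two pairs differ in mean by $\E[g_tV_t]$. This is zero because $V_t$ is a function of $s_t$ and
\begin{equation}\label{eq:score}
\E[g_t\mid s_t]=\int\nabla_\theta\pi_\theta(a\mid s_t)\,da=\nabla_\theta1=0.
\end{equation}
The statement for sums follows by linearity. \qed

\subsection{Proof of proposition \ref{prop:main}}\label{proof:main}
Given $X$, the vector $h$ is constant, so $Z-h$ has mean $\bar Z-h$ and the same variance as $Z$. A second moment is the squared mean plus the variance, so
\[
\E[(Z-h)\sq\mid X]=(\bar Z-h)\sq+\Var(Z\mid X).
\]
The two terms on the right are positive semidefinite and their sum is integrable, so each is integrable. The last one has expectation $D$ by definition. Taking expectations gives \eqref{eq:main}.

The term $\E[(\bar Z-h)\sq]$ is positive semidefinite and vanishes exactly when $h=\bar Z$. Now take the trace of \eqref{eq:main} for (a), take $h=\mu$ for (b), and take $h=\mu+c$ for (c). \qed

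\subsection{Proof of proposition \ref{prop:sum}}\label{proof:sum}
The actions are $\pm1$ and the state $s_0$ is fixed. The next state is $s_1=(a_0,\xi)$, where $\xi$ is a uniform random sign independent of $a_0$. The rewards are
\[
r_1=a_0,\qquad r_2=\xi(a_1-a_0).
\]
With $\kappa=\gamma/w_1$ and $|\theta|<1$, the policy is
\[
\pi_\theta(a\mid s_0)=\frac{1+\theta a}{2},\quad
\pi_\theta(a\mid s_1)=\frac{1+\kappa\theta a}{2}.
\]
At $\theta=0$, the signs $a_0,\xi,a_1$ are independent and uniform, $w_0g_0=a_0$ and $w_1g_1=\gamma a_1$. The values are $V_0=0$ and $V_1=-\xi a_0$, and
\begin{align*}
R_0&=a_0+\gamma r_2, & R_1&=Q_1=r_2,\\
Q_0&=A_0=a_0, & \delta_1&=A_1=\xi a_1,\\
\delta_0&=a_0-\gamma\xi a_0.
\end{align*}
Since $a_0^2=a_1^2=1$, the four sums are
\begin{align*}
\textstyle\sum_tw_tg_tR_t&=1+\gamma\xi(a_0+a_1)(a_1-a_0)=1,\\
\textstyle\sum_tw_tg_t\delta_t&=1-\gamma\xi+\gamma\xi=1,\\
\textstyle\sum_tw_tg_tQ_t&=1+\gamma\xi(1-a_0a_1),\\
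\textstyle\sum_tw_tg_tA_t&=1+\gamma\xi.
\end{align*}
Their variances are $0$, $0$, $2\gamma^2$ and $\gamma^2$. \qed

\subsection{Proof of proposition \ref{prop:multi}}\label{proof:multi}
The mean is unchanged because $\E[C]=0$. The covariance of $Z$ and $C$ is $\E[ZC^\top]=\Lambda_*\Sigma$, so completing the square gives
\begin{align*}
\Var(Z-\Lambda C)={}&\Var(Z)-\Lambda_*\Sigma\Lambda_*^\top\\
&+(\Lambda-\Lambda_*)\Sigma(\Lambda-\Lambda_*)^\top.
\end{align*}
Since $\Sigma$ is positive definite, the last term is positive semidefinite and vanishes only at $\Lambda=\Lambda_*$. \qed

\end{document}
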